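# Clustering Partially Observed Graphs in the Worst Case

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a partially observed graph, some node pairs are known to be edges, some are known to be non-edges, and the rest are unknown. The goal is a clustering that disagrees with as few observations as possible. This problem has a constant-factor approximation when every pair is observed, while the best known ratio in general is $O(\log n)$. We ask what the locations of the observations guarantee when nothing is assumed about their values.

Let $\alpha$ be the size of the largest node set containing no observed pair. We give a polynomial-time algorithm with ratio $O(\log(2+\alpha/\log n))$. In particular, correlation clustering has a constant-factor approximation on almost every graph, for all labelings of that graph. If pairs are observed at random with probability $p_0$, the ratio is $O(\log(2/p_0))$, even when an adversary then reveals more pairs and chooses all the values. Improving this bound by more than a constant factor would give new approximation algorithms for unrestricted instances. We also show that the worst integrality gap of the triangle-inequality relaxation is of order $\log\alpha$.

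## 1 Introduction

We study the following problem. For some pairs of nodes of an unweighted graph we are told whether an edge is present. We must partition the nodes so as to minimize the number of *disagreements*: observed edges between clusters, plus observed non-edges within clusters. The number of clusters is free. We call the set of observed pairs the *mask*.

Chen, Jalali, Sanghavi and Xu (2014) solve this problem exactly by convex optimization, when the graph comes from a planted partition model with large enough clusters and each pair is observed with probability $p_0$. Their model has two sources of randomness, the locations of the observations and their values. These assumptions differ in kind. Someone collecting similarity judgments can choose which pairs to ask about, but has no control over the answers. This suggests a question: **which masks make disagreement minimization easy to approximate, whatever the answers are?**

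Call a node set *blind* if it contains no observed pair, and let $\alpha$ be the size of the largest blind set. Thus $\alpha$ is the independence number of the mask, and $\alpha=1$ means full observation. We show that a constant ratio is achievable as long as $\alpha=O(\log n)$, and that the ratio grows only logarithmically beyond that point.

### 1.1 Our Approach

The nuclear norm program of Chen et al. does not provide a useful lower bound in the worst case. It minimizes $\lambda\|B\|_1+\|K\|_*$ subject to $B+K=A+I$ on the observed entries, where $A$ is the adjacency matrix. A clustering with $c$ disagreements has value $n+2\lambda c$. Consider two equal cliques sharing a node, together with one isolated node, all fully observed. The sum of the two all-ones blocks has value $n+2\lambda$, although every clustering has at least $n/2-1$ disagreements.

We start instead from the Pivot algorithm of Ailon, Charikar and Newman (2008). We discard the clusters it produces and use its pivots as representatives of the other nodes. The main observation is that, at a constant-factor loss, the representatives inside any one cluster may be assumed to form a blind set. A cluster of any size therefore behaves like a cluster of at most $\alpha$ nodes. We reduce this number to $O(\log n)$ by a partial tree embedding, and find clusters of that size by random contraction.

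Section 2 gives the algorithms and results, and Section 3 the proofs.

### 1.2 Related Work

#### 1.2.1 Correlation Clustering

The fully observed problem is the correlation clustering problem of Bansal, Blum and Chawla (2004). Its best known ratio is slightly below $4/3$ (Azizeddin and Kipouridis, 2026). For arbitrary masks the known ratio is $O(\log n)$, and the problem is equivalent to minimum multicut (Charikar et al., 2005; Demaine et al., 2006). Constant ratios are known for complete multipartite masks (Chawla et al., 2015) and for masks excluding a fixed minor (Demaine et al., 2006).

Jafarov et al. (2020) obtain ratio $3+2\ln(1/a)$ for complete instances with weights in $[a,1]$. Their bound resembles ours in form, but it does not allow any unobserved pair, since such a pair has weight zero. Garvardt and Komusiewicz (2026) study the parameterized complexity of the exact problem under restrictions on the mask.

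#### 1.2.2 Partially Observed Graphs

Makarychev, Makarychev and Vijayaraghavan (2015) treat an arbitrary mask with randomly located errors, and obtain cost $(1+\delta)\mathrm{OPT}+O_\delta(n\log^3n)$. The closest work is that of Rao K. N. et al. (2026), who fix an arbitrary graph and then sample its pairs. Table 1 compares the guarantees.

| Paper | Mask | Further assumptions | Ratio |
|---|---|---|---|
| Charikar et al.; Demaine et al. | arbitrary | none | $O(\log n)$ |
| Rao K. N. et al., Theorem 2 | random | graph fixed first, with polylogarithmic optimum | $O(\log\log n+\log(1/p_0))$ |
| Rao K. N. et al., Theorem 3 | random | graph fixed first, and given in full to the algorithm | $O(\log\log n+p_0^{-2})$ |
| This paper | arbitrary | none | $O(\log(2+\alpha/\log n))$ |
| This paper | contains a random mask | none | $O(\log(2/p_0))$ |

*Table 1: Polynomial-time guarantees for the number of observed disagreements.*

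## 2 Main Results

An instance consists of a set $V$ of $n\ge2$ nodes, a graph $H$ of observed edges, and a set $N$ of observed non-edges, which we call *negative pairs*. We write $\mathrm{cost}(\mathcal C)$ for the number of disagreements of a clustering $\mathcal C$, and $\mathrm{OPT}$ for its minimum. Let $\alpha(\mathcal C)\le\alpha$ be the size of the largest blind set contained in a single cluster of $\mathcal C$.

### 2.1 Algorithms

Both algorithms use the following procedure on a graph $F$.

**Pivot($F$).** Initially all nodes are alive. In each round, choose a uniformly random alive node, the *pivot*, and kill it together with its alive neighbors. Stop when no node is alive. For an edge $e$, let $\pi(e)$ be the pivot of the first round in which an endpoint of $e$ is killed.

No two pivots are adjacent in $F$.

The first algorithm rounds the standard linear program, which minimizes
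$$\mathrm{val}(d)=\sum_{uv\in H}d(u,v)+\sum_{uv\in N}\bigl(1-d(u,v)\bigr)\tag{1}$$
over pseudometrics $d$ on $V$ with values in $[0,1]$. Its optimum is at most $\mathrm{OPT}$.

**Algorithm 1.**

1. Solve (1). Run Pivot on the graph of observed pairs, of either kind, with $d\le 11/12$.
2. Draw $r$ uniformly from $[1/12,5/12]$, and put the pivots in a fresh random order.
3. Assign each node to the first pivot within distance $r$. Unassigned nodes become singletons.

**Theorem 1.** *The output of Algorithm 1 has expected cost at most $\max\{36,\ 3(1+\ln\alpha)\}\cdot\mathrm{val}(d)$.*

This algorithm comes with a certificate, since $\mathrm{val}(d)$ is a lower bound on $\mathrm{OPT}$. However, the relaxation loses a factor of order $\log\log n$ even when a random half of the pairs is observed (Section 2.3). To do better we use the following graphs, which are the $j$-trees of Madry (2010).

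**Definition.** A *cored graph* is a weighted graph with a distinguished set of *core* nodes, such that deleting the edges between core nodes leaves a forest with one core node in each tree.

We will replace $H$ by cored graphs whose node sets contain $V$. The cost of a partition of such a graph is the weight it cuts plus the number of negative pairs inside its parts.

**Algorithm 2** (with parameter $\ell\ge\log_2n$). Treat each component of $H$ separately. For each $t=1,2,4,\dots,2^{\lceil\log_2n\rceil}$, perform $\lceil200\ln n\rceil$ independent trials of these steps.

1. Use Pivot($H$) to replace $H$ by a cored graph whose core consists of pivots (Section 3.2.2).
2. Thin the core by a factor $t$, obtaining a list of cored graphs (Section 3.2.3).
3. Partition each listed graph using random contraction and a linear program (Section 3.2.4), and restrict the partition to $V$.

Return the cheapest clustering found.

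Neither algorithm needs to know $\alpha$.

### 2.2 Performance Analysis

**Theorem 2.** *There is a universal constant $C$ with the following property. On every instance, Algorithm 2 runs in time $2^{O(\ell)}$, and with probability at least $1-n^{-10}$ its output $\widehat{\mathcal C}$ satisfies*
$$\mathrm{cost}(\widehat{\mathcal C})\le C\log\Bigl(2+\frac{\alpha(\mathcal C)}{\ell}\Bigr)\,\mathrm{cost}(\mathcal C)\quad\text{for every clustering }\mathcal C.\tag{2}$$
*In particular, $\ell=\log_2n$ gives ratio $O(\log(2+\alpha/\log n))$ in polynomial time.*

**Corollary 3.** *Sample each pair independently with probability $p_0$. With probability at least $1-n^{-10}$, the sample has the following property. On every instance whose mask contains it, Algorithm 2 achieves ratio $O(\log(2/p_0))$ in polynomial time, and ratio $O(1)$ in time $n^{O(1/p_0)}$.*

*Proof.* Let $a=\lceil 22\ln n/p_0\rceil+1$. Some $a$ nodes contain no sampled pair with probability at most $n^ae^{-p_0a(a-1)/2}\le n^{-10}$. Further observations cannot increase $\alpha$. Apply Theorem 2 with $\ell=\log_2n$ and with $\ell=(\log_2n)/p_0$. ∎

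We comment on three aspects of these results.

- *Almost all masks.* Taking $p_0=1/2$, one constant ratio holds on all but a vanishing fraction of the masks on $n$ nodes, for all values on those masks.
- *Cluster sizes and noise.* There is no minimum cluster size, no bound on the noise, and no additive error.
- *Locality.* Only blind sets inside a cluster enter (2). Missing pairs between clusters do not affect the ratio. For example, on an arbitrary mask the output is within a constant factor of the best clustering with clusters of size $O(\log n)$.

### 2.3 Lower Bounds

A random mask contains a copy of any instance of size about $(\log n)/p_0$.

**Theorem 4.** *Let $n^{-1/4}\le p_0\le1/2$, and let $J$ be an instance with $m\le(\ln n)/(48p_0)$ observed pairs. Given a random mask of rate $p_0$ on $n$ nodes, with probability $1-o(1)$ one can assign values to it in polynomial time so that:*

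1. *the resulting instance has the same optimum as $J$, and its relaxation (1) has optimum at most that of $J$;*
2. *every clustering of it restricts to a clustering of $J$ of no larger cost.*

Thus a polynomial-time ratio $\rho$ at rate $p_0$, valid for all values, gives ratio $\rho$ for unrestricted instances in time $2^{O(p_0m)}\mathrm{poly}(1/p_0)$. At $p_0=n^{-1/4}$, a ratio $o(\log(1/p_0))$ would beat the logarithmic ratio for general correlation clustering in polynomial time. At the other end, a constant ratio along any sequence $p_0\to0$ in this range would give a constant ratio for unrestricted instances in time $2^{o(m)}$. We know of no such algorithms. These statements are reductions; we do not prove a matching NP-hardness bound.

For the relaxation (1) the lower bound is unconditional. We use the standard multicut example. Let $H$ be a cubic expander on $s$ nodes, and let $N$ consist of the pairs at distance at least $\frac12\log_2s$. The scaled and truncated graph metric has value $O(s/\log s)$. Every clustering costs $\Omega(s)$: a cluster with more than $s/2$ nodes contains $\Omega(s^2)$ negative pairs, and otherwise $\Omega(s)$ edges are cut.

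Since $\alpha\le s$, Theorem 1 is tight up to a constant. Moreover, by Theorems 1 and 4, the worst gap on a random mask in the above range is $\Theta(\log\log n+\log(1/p_0))$ with high probability. So Corollary 3 cannot be proved by comparison with (1).

## 3 Proofs

We prove Theorems 1 and 2 here. Two technical lemmas are in Appendix A, and Theorem 4 is proved in Appendix B.

### 3.1 Proof of Theorem 1

Call an edge of $H$ *short* if $d\le1/12$. Call an observed pair *intermediate* if $1/12<d\le11/12$. An intermediate pair contributes at least $1/12$ to (1), whatever its value.

A short edge $e$ is *lost* if $\pi(e)$ is farther than $1/12$ from both its endpoints. In that case $\pi(e)$ is joined to an endpoint of $e$ by an intermediate pair. By Lemma 8(a), the expected number of lost edges is at most twice the number of intermediate pairs. This is at most 24 times their contribution to (1).

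Let $uv$ be short and not lost. The pivots within $5/12$ of $u$ or $v$ are pairwise within $11/12$. Since pivots are non-adjacent in the graph given to Pivot, they form a blind set. Hence there are at most $\alpha$ of them.

We now use the argument of Calinescu, Karloff and Rabani (2005). At least one of these pivots is within $r$ of $\{u,v\}$. The edge is cut only if the first such pivot reaches exactly one endpoint. For the $j$-th closest pivot, this requires $r$ to lie in an interval of length at most $d(u,v)$, and the pivot to precede the $j-1$ closer ones. So the edge is cut with probability at most
$$\sum_{j\le\alpha}\frac{3d(u,v)}{j}\le3(1+\ln\alpha)\,d(u,v).$$

Every edge that is not short costs at most 12 times its contribution to (1). A negative pair inside a cluster has $d\le5/6$, so it costs at most 6 times its contribution. Adding the charge of 24 to these last two classes proves the theorem. ∎

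### 3.2 Proof of Theorem 2

#### 3.2.1 Proof Outline and Preliminaries

Fix a clustering $\mathcal C$ minimizing the right side of (2), and put $a=\alpha(\mathcal C)$. Splitting clusters along the components of $H$ increases neither the cost nor $a$. So we may assume that $H$ is connected and has an edge, while keeping $n$ for the original number of nodes.

The proof follows $\mathcal C$ through the algorithm.

*Step 1:* At a constant-factor loss, $\mathcal C$ extends to a partition of a cored graph with at most $a$ core nodes per part.

*Step 2:* At a loss of $O(1+\ln t)$, where $t\ge a/\ell$, this number falls to $O(\ell)$.

*Step 3:* We match the cost of any such partition, up to a constant, in time $2^{O(\ell)}$.

Steps 1 and 2 build new graphs by *routing*. Each edge is replaced by a path with the same ends and the same weight, and weights add where paths overlap. A partition that separates the ends of an edge must cut its path. Therefore, for every graph we build,
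$$\text{the restriction of a partition to }V\text{ costs no more than the partition itself.}\tag{3}$$

#### 3.2.2 Step 1: Pivots as Representatives

Run Pivot($H$). For each node $u$, choose a uniformly random incident edge $e_u$. Make one new copy of each pivot, and let $f(u)$ be the copy of $\pi(e_u)$. Route each edge $uv$ along $u,f(u),f(v),v$, omitting the middle step if $f(u)=f(v)$.

The result is a cored graph $G_1$ with core $I=f(V)$. Each $u\in V$ is a leaf, attached to $f(u)$ with weight $\deg_H(u)$. The graph on the core is connected and has integer weights.

**Lemma 5.** *The graph $G_1$ has a partition $\mathcal P_1$ with at most $a$ core nodes per part, such that $\mathbb E\,\mathrm{cost}(\mathcal P_1)\le13\,\mathrm{cost}(\mathcal C)$.*

*Proof.* Suppose $\mathcal C$ cuts $c^+$ edges and contains $c^-$ negative pairs within clusters. Call a pivot *redundant* if it forms a negative pair with an earlier pivot in the same cluster. No two pivots are joined by an edge. Hence the non-redundant pivots in a cluster form a blind set, and there are at most $a$ of them.

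Define $\mathcal P_1$ as follows. Partition $V$ as in $\mathcal C$. Put the copy of each non-redundant pivot in that pivot's cluster. Make the other core nodes singletons.

Call an edge $e$ *good* if $\pi(e)$ is non-redundant and lies in one cluster with both ends of $e$. Every other edge is *bad*, and is of one of three kinds.

- The edge is cut by $\mathcal C$. There are $c^+$ of these.
- The edge is uncut, but $\pi(e)$ lies in another cluster. Then a cut edge joins $\pi(e)$ to an endpoint of $e$. By Lemma 8(a), there are at most $2c^+$ of these in expectation.
- The pivot $\pi(e)$ is redundant. Apply Lemma 8(b) to both orderings of each negative pair inside a cluster. There are at most $2c^-$ of these edges in expectation.

So the expected number of bad edges is at most $3\,\mathrm{cost}(\mathcal C)$.

Call $u$ *displaced* if $\mathcal P_1$ separates it from $f(u)$, and let $D$ be the total $H$-degree of the displaced nodes. If $u$ is displaced then $e_u$ is bad. Since $e_u$ is uniform, $\mathbb E D$ is at most twice the expected number of bad edges. Thus $\mathbb ED\le6\,\mathrm{cost}(\mathcal C)$.

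The partition $\mathcal P_1$ cuts leaf edges of total weight $D$ and core edges of total weight at most $c^++D$. Its cost is at most $\mathrm{cost}(\mathcal C)+2D$. ∎

#### 3.2.3 Step 2: Thinning the Core

Let $k=\lceil C_1\ell\rceil$, where $C_1$ is a sufficiently large universal constant.

**Lemma 6.** *Given $G_1$ and $t\ge1$, one can compute in polynomial time a random list of cored graphs, each obtained from $G_1$ by routing, with the following property. Fix a partition $\mathcal P_1$ of $G_1$ with at most $t\ell$ core nodes per part. With probability at least $1/2$, some listed graph has a partition $\mathcal P_2$ with at most $k$ core nodes per part and*
$$\mathrm{cost}(\mathcal P_2)\le145(1+\ln t)\,\mathrm{cost}(\mathcal P_1).$$

*Proof.* We use the duality between distances and cuts, following Räcke (2008). If $|I|=1$, list $G_1$ itself. Otherwise let $w$ denote the weights on the core, let $W\le n^2$ be their sum, and write $w(d)=\sum w(uv)d(u,v)$.

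Given a metric on $I$, Lemma 9 routes the core graph into a random cored graph $R$ with weights $w_R$. It also gives a map $\phi$ from the nodes of $R$ to $I$ that fixes $I$. Define the linear form
$$L_R(d)=\sum_{xy}w_R(xy)\,d(\phi(x),\phi(y)).$$
Its coefficients are nonnegative integers, bounded by a polynomial in $n$.

Let $Q$ be the polytope of pseudometrics $d$ on $I$ with $w(d)\le1$. By connectivity, all distances in $Q$ are at most 1. Given $d\in Q$, add $1/W$ to the distance between every two distinct nodes. This gives a metric $d'$ with $w(d')\le2$. Apply Lemma 9 to $d'$ and put $\rho=144(1+\ln t)$. By Markov's inequality, with probability at least $1/2$,
$$L_R(d)\le L_R(d')\le\rho.$$

We can check this inequality, and repeat up to $O(\log n)$ times until it holds. This is a separation oracle for the empty polyhedron
$$\{d\in Q:\ L_R(d)\ge\rho+1\text{ for all }R\}.$$
After polynomially many calls, the ellipsoid method has collected a list of graphs $R$ whose inequalities already have no solution in $Q$ (Grötschel et al., 1988). With probability at least $3/4$ no call fails. By scaling, for every pseudometric $d$ some listed $R$ then satisfies $L_R(d)\le(\rho+1)w(d)$.

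For each listed $R$, reattach the leaves $V$ to the nodes of $I$, and output the resulting cored graph. Let $d$ be the $0/1$ pseudometric of $\mathcal P_1$ on $I$, and take the corresponding $R$. Extend $\mathcal P_1$ by putting each new node $x$ in the part of $\phi(x)$. The weight cut in $R$ is $L_R(d)$, and all other costs are unchanged. This proves the cost bound.

The core of each $R$ consists of one fixed node and a fresh sample of $I$ at rate $1/t$. The number of sampled nodes in a part is binomial with mean at most $\ell$. For $C_1\ge6$, it is at least $k$ with probability at most $2^{-k}\le n^{-C_1}$. There are polynomially many samples and parts. So for large $C_1$, with probability at least $3/4$, every part has at most $k$ core nodes in every $R$. ∎

#### 3.2.4 Step 3: Parts with Few Core Nodes

**Lemma 7.** *Suppose a graph from Lemma 6 has a partition $\mathcal P_2$ with at most $k$ core nodes per part. In time $2^{O(k)}\mathrm{poly}(n)$ one can find a partition that, with probability at least $1/4$, costs at most $12\,\mathrm{cost}(\mathcal P_2)$.*

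*Proof.* For a set $X$ of core nodes, let $\partial X$ be the weight of the core edges leaving $X$.

*Candidates.* Run the contraction process of Karger (1993) on the core. That is, start from singletons, and repeatedly choose an edge between different groups with probability proportional to its weight and merge those groups. Perform $2^k\lceil\ln(2n)\rceil$ independent runs. Every group that appears is a *candidate*.

Let $S$ be the set of core nodes in one part of $\mathcal P_2$. Suppose $S$ is currently a union of groups, and the weight between these groups exceeds $\partial S$. Contractions that do not touch $S$ change neither quantity. So the next contraction touching $S$ is internal to $S$ with probability more than $1/2$.

There can be at most $k-1$ internal contractions. Hence, with probability at least $2^{-k}$, a run reaches a state where $S$ is a union of groups with weight at most $\partial S$ between them. The values $\partial X$ of these groups sum to at most $3\,\partial S$.

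With probability at least $1/2$, this happens for every part in some run. On this event there is a family $\mathcal X$ of candidates that partitions the core and refines $\mathcal P_2$ on it. Moreover, $\sum_{X\in\mathcal X}\partial X$ is at most 6 times the core weight cut by $\mathcal P_2$.

*Prices.* For a candidate $X$, let $U_X$ be the union of the trees rooted in $X$. Let $g(X)$ be the least cost of a partition of $U_X$ that keeps $X$ together, counting only forest edges and negative pairs within $U_X$.

Computing $g(X)$ is a multicut problem on a tree. Contract $X$ to one node. For each negative pair $uv$, attach a new leaf to $u$ with weight 1, and require this leaf to be separated from $v$. Weighted multicut on trees has a polynomial-time 2-approximation (Garg, Vazirani and Yannakakis, 1997). We thus obtain a partition $\mathcal Q_X$ of $U_X$ that keeps $X$ together and has cost $\hat g(X)\le2g(X)$.

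The sets $U_X$ for $X\in\mathcal X$ are disjoint, and $\mathcal P_2$ keeps each such $X$ together. Restricting $\mathcal P_2$ to these sets shows that
$$\sum_{X\in\mathcal X}\bigl(\partial X+\hat g(X)\bigr)\le6\,\mathrm{cost}(\mathcal P_2).\tag{4}$$

*Selection.* Solve the following version of the cluster linear program (Cao et al., 2024), with one variable per candidate:
$$\min_{y\ge0}\ \sum_Xy_X\bigl(\partial X+\hat g(X)\bigr)\quad\text{s.t.}\quad\sum_{X\ni x}y_X=1\ \text{ for each core node }x.$$
We round it as in Kleinberg and Tardos (2002). Give each $X$ an independent exponential clock of rate $y_X$. Assign each core node, with its whole tree, to the candidate containing it whose clock rings first. Partition the nodes assigned to $X$ according to $\mathcal Q_X$. Nodes assigned to different candidates go in different parts.

A core node $x\in X$ is assigned to $X$ with probability $y_X$. So each term of $\hat g(X)$ is incurred with probability at most $y_X$.

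A core edge is cut only if the first candidate meeting it contains exactly one of its ends. The candidates meeting it have total rate at least 1. So this probability is at most the sum of $y_X$ over candidates containing exactly one end.

The expected cost is therefore at most the value of the program, which is bounded by (4). Markov's inequality completes the proof. ∎

We now finish the proof of Theorem 2. Let $t$ be the least power of two with $t\ge\max\{1,a/\ell\}$. By Lemma 5, $\mathrm{cost}(\mathcal P_1)\le26\,\mathrm{cost}(\mathcal C)$ with probability at least $1/2$. By Lemmas 6 and 7 and (3), each trial with this $t$ has probability at least $1/16$ of finding a clustering of cost
$$O(1+\ln t)\,\mathrm{cost}(\mathcal C)=O\bigl(\log(2+a/\ell)\bigr)\,\mathrm{cost}(\mathcal C).$$
All trials fail with probability at most $n^{-12}$, which allows a union bound over the components of $H$. The running time is $2^{O(k)}\mathrm{poly}(n)=2^{O(\ell)}$. ∎

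## 4 Conclusion

A mask without large blind sets makes disagreement minimization approximable, whatever values are observed. Blind sets of size $O(\log n)$ cost only a constant factor, and random observation at rate $p_0$ costs a factor $O(\log(2/p_0))$.

The condition is sufficient but not necessary, as complete bipartite masks show. A characterization of the masks that admit a constant ratio remains open. We have also made no attempt to optimize the constants or the running time of Algorithm 2.

## Appendix A. Technical Lemmas

Part (a) of the first lemma is the symmetry argument of Ailon, Charikar and Newman (2008). Part (b) applies that symmetry twice.

**Lemma 8.** *Run Pivot on any graph $F$.*

*(a) If $z$ and $u$ are adjacent, the expected number of edges $e\ni u$ with $\pi(e)=z$ is at most 1.*

*(b) Let $M(z)$ be the number of edges with $\pi(e)=z$. For any two distinct nodes $z,z'$,*
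$$\mathbb E\bigl[M(z)\,\mathbf 1\{z'\text{ is chosen as a pivot before }z\}\bigr]\le1.$$

*Proof.* Let $A_j$ be the alive set at the start of round $j$. For a nonempty node set $X$, put
$$q(X)=\mathbb E\sum_j\frac{\mathbf 1\{X\subseteq A_j\}}{|A_j|}.$$
For every $x\in X$, this is the probability that $x$ is chosen while all of $X$ is alive. If $u\in X$, then
$$\sum_{v\sim u}q(X\cup\{v\})\le1.\tag{5}$$
Indeed, read the $v$-th term as the probability that $v$ is chosen while $X\cup\{v\}$ is alive. Each of these events kills $u$, so they are disjoint.

(a) If $\pi(uv)=z$, then $z$ is chosen while $z,u,v$ are alive. Sum over $v$ and apply (5) with $X=\{z,u\}$.

(b) Every edge with $\pi(e)=z$ has an endpoint adjacent to $z$. Given the history up to any round, the rest of the process is Pivot on the alive nodes. So by (a), the conditional expected number of edges subsequently assigned to $z$ is at most the number of alive neighbors of $z$. It is zero if $z$ is dead.

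Apply this just after the round in which $z'$ is chosen, if there is one. Nodes alive after that round were alive before it. The expectation in (b) is therefore at most
$$\sum_{u\sim z}\Pr[z'\text{ is chosen while }z',z,u\text{ are alive}]=\sum_{u\sim z}q(\{z',z,u\}).$$
This is at most 1, by (5) with $X=\{z',z\}$. ∎

The second lemma is a truncated form of the tree embedding of Fakcharoenphol, Rao and Talwar (2004). Related local embeddings appear in Abraham, Bartal and Neiman (2007).

**Lemma 9.** *Let $w$ be edge weights on a set $I$, let $d$ be a metric on $I$ with nonzero distances in $[1/W,2]$, and let $t\ge1$. Let $T\subseteq I$ contain one fixed node, and each other node independently with probability $1/t$. One can route $w$ in polynomial time into a random cored graph $R$ with core $T$, using paths of $O(\log(2W))$ edges. There is also a map $\phi$ from the nodes of $R$ to $I$, fixing $I$, such that*
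$$\mathbb E\sum_{xy}w_R(xy)\,d(\phi(x),\phi(y))\le36(1+\ln t)\sum_{uv}w(uv)\,d(u,v).$$

*Proof.* Put $I$ in a random order, independent of $T$. Define $s(u,r)=*$ if $d(u,T)\le r$. Otherwise let $s(u,r)$ be the first node within distance $r$ of $u$.

Draw $\theta$ uniformly from $[0,1)$. For $i\ge0$, put $r_i=2^{i+\theta-1}/W$ and $s_i(u)=s(u,r_i)$. If $u\notin T$ then $s_0(u)=u$, and we let $h(u)\le\log_2(4W)$ be the last level $i$ with $s_i(u)\ne*$.

*The forest.* For $u\notin T$ and $0\le i\le h(u)$, create the node
$$(i;\ s_i(u),\dots,s_{h(u)}(u)),$$
and let $\phi$ map it to $s_i(u)$. Equal tuples are the same node, and the tuple at level 0 is identified with $u$. The parent of a tuple is obtained by deleting its first symbol and raising its level by one. If it has only one symbol, its parent is the node of $T$ nearest to that symbol, with ties broken by a fixed rule.

Route $uv$ along the forest path if $u$ and $v$ are in the same tree. Otherwise route it through their two roots and a core edge between them.

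*The length of a route.* The step from a level-$i$ node to its parent has length at most $r_i+r_{i+1}=3r_i$. This includes the last step, because $d(u,T)\le r_{h(u)+1}$.

If $u,v\in T$, the route is the edge itself. Otherwise let $i^*$ be the highest level with $s_{i^*}(u)\ne s_{i^*}(v)$. At level $i^*+1$, either the two tuples coincide or both symbols are $*$. So the route uses only forest steps leaving levels at most $i^*$, of total length at most $12r_{i^*}$. Its core edge, if any, has length at most $d(u,v)+12r_{i^*}$. The whole route has length at most $d(u,v)+24r_{i^*}$.

Averaging over $\theta$ gives
$$\mathbb E\,r_{i^*}\le\mathbb E\sum_ir_i\mathbf 1\{s_i(u)\ne s_i(v)\}\le\frac1{\ln2}\int_0^\infty\Pr[s(u,r)\ne s(v,r)]\,dr.$$

If exactly one symbol is $*$, then $r$ lies between $d(u,T)$ and $d(v,T)$. This case contributes at most $d(u,v)$ to the integral.

Suppose the symbols differ and neither is $*$. List the nodes as $y_1,y_2,\dots$ by distance from $\{u,v\}$. Let $y_j$ be the first node, in the random order, in the union of the balls of radius $r$ around $u$ and $v$. It lies in only one ball, so $r$ is between $d(u,y_j)$ and $d(v,y_j)$. Also, $y_j$ precedes $y_1,\dots,y_{j-1}$, and none of these $j$ nodes is in $T$. This case contributes at most
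$$d(u,v)\sum_{j\ge1}\frac{(1-1/t)^j}{j}=d(u,v)\ln t.$$

Since $1+24/\ln2<36$, summing over the edges proves the lemma. ∎

## Appendix B. Proof of Theorem 4

Discard the nodes of $J$ that lie in no observed pair. Replace each observed pair $uv$ by a new node $x$, an observed edge $ux$, and an observed pair $xv$ with the value of $uv$. The resulting instance $J'$ has at most $3m$ nodes.

A clustering that disagrees with $uv$ must disagree with $ux$ or $xv$. Conversely, placing $x$ together with $u$ extends any clustering of $J$, or any solution of (1), at the same cost.

List the nodes of $J'$ with the original nodes first. Each node then has at most two observed pairs with earlier nodes. Take $3m$ disjoint blocks of $\lfloor n/3m\rfloor\ge n^{3/4}/\ln n$ nodes of the random mask. Map the $i$-th node of $J'$ to a node of the $i$-th block whose observed pairs with the previous images are exactly the required ones.

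None of these pairs has been examined before. So each node of the block qualifies independently, with probability at least
$$p_0^2(1-p_0)^{3m}\ge n^{-1/2}e^{-6p_0m}\ge n^{-5/8}.$$
Some block fails with probability at most $n\exp(-n^{1/8}/\ln n)=o(1)$.

Give the embedded pairs their values in $J'$, and declare all other observed pairs to be non-edges. Nodes outside the copy can be made singletons at no cost, both in a clustering and in (1). Both claims follow. ∎
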